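# Lipschitz gaps are not enough for reinforcement learning in metric spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The zooming regret bound of Cao and Krishnamurthy (2020) is stated in terms of sub-optimality gaps, but it assumes that the value functions themselves are Lipschitz. We show that it cannot be extended to instances where only the gaps are Lipschitz. With states in $[0,1]^d$, two actions and horizon $H$, reaching a small constant average regret then takes $\exp(\tilde\Theta(\sqrt{dH}))$ episodes whenever $\log^3H\lesssim d\le H$, compared with $H^{O(d)}$ for Lipschitz values. In particular, the cost can be doubly exponential in $d^{1/3}$. For each fixed horizon, the zooming rate remains attainable.

## 1 Introduction

Reinforcement learning (RL) in a continuous space is only possible if experience at one state says something about other states. A standard way to formalize this is to put a metric on the state-action space and ask that $Q^\star$ be Lipschitz. In this setting, Cao and Krishnamurthy (2020) obtain regret of order $K^{\frac{z+1}{z+2}}$ over $K$ episodes, with a leading factor polynomial in the horizon. Here $z$ is the *zooming dimension*, which measures the size of the set where the gap $V^\star-Q^\star$ is small.

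The conclusion of this theorem concerns only the gaps. They determine the optimal policy and the zooming dimension, and the expected regret is their expected sum. The hypothesis asks for more, since it amounts to requiring that both the gaps and $V^\star$ be Lipschitz. Potential-based reward shaping (Ng et al., 1999) can destroy the continuity of $V^\star$ without changing any gap. It is therefore natural to ask whether Lipschitz gaps alone suffice. They do in contextual bandits with two actions, where randomizing the action cancels an arbitrary baseline.

**Our contribution.** We show that they do not suffice in RL, and we determine the cost. In dimension $d$ only polylogarithmic in $H$, every algorithm suffers linear regret for $\exp(\Omega(\sqrt{dH}))$ episodes. This excludes any bound of the form $H^{\mathrm{poly}(d)}K^{1-1/\mathrm{poly}(d)}$. We also give an algorithm showing that the exponent $\sqrt{dH}$ is correct up to a logarithmic factor. With different parameters, the same algorithm attains the zooming rate for every fixed $H$.

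The difficulty in the lower bound is that the usual hard instances do not fit in a small space. A combination lock has exponentially many states whose gaps may differ by a constant, so it needs dimension proportional to its length. We build a game in which the gaps shrink geometrically, fast enough to make room for the growing number of states, while the shrinkage is almost impossible to detect. The key tool estimates a saturated version of the learner's score from a few of its actions, with exponentially small bias on typical inputs.

## 2 Preliminaries

We consider episodic MDPs with horizon $H$, transitions $\mathbb P_h$ and deterministic rewards $r_h(x,a)\in[0,1]$. The optimal value functions are $Q_h^\star$ and $V_h^\star$, and
$$\mathrm{gap}_h(x,a):=V_h^\star(x)-Q_h^\star(x,a).$$
An adversary chooses the initial state $x_1^k$ of each episode. The learner may randomize and may use everything it has observed. Its regret is $\mathrm{Reg}(K):=\sum_{k\le K}\big(V_1^\star(x_1^k)-\sum_h r_h^k\big)$. Telescoping the Bellman equation gives two standard identities, valid for any way of choosing actions:
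$$\mathbb E\,\mathrm{Reg}(K)=\mathbb E\sum_{k,h}\mathrm{gap}_h(x_h^k,a_h^k),\qquad Q_h^\star(x_h,a_h)=\mathbb E\Big[\sum_{t\ge h}r_t+\sum_{t>h}\mathrm{gap}_t(x_t,a_t)\,\Big|\,x_h,a_h\Big].\tag{1}$$

### 2.1 Metric spaces

Throughout, $\mathcal S=[0,1]^d$, $\mathcal A=\{-1,+1\}$, and
$$\mathcal D((x,a),(x',a')):=\max\{\|x-x'\|_\infty,\ \mathbf 1[a\ne a']\}.$$
The $r$-zooming number is the $r$-packing number of the pairs whose gap is at most a prescribed multiple of $r$. Every state has an optimal action, so for $r\le1$ this number lies between $r^{-d}$ and $2(2/r)^d$ in every instance. Thus the zooming dimension is $d$. The doubling constant of the space is $2^{O(d)}$.

### 2.2 Main assumptions

We compare the assumption of Cao and Krishnamurthy with its consequence for the gaps.

**Assumption 1 (Lipschitz values).** For every $h$, $Q_h^\star$ is $L$-Lipschitz for $\mathcal D$ and $V_h^\star$ is $L$-Lipschitz for $\|\cdot\|_\infty$.

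**Assumption 2 (Lipschitz gaps).** For every $h$, $\mathrm{gap}_h$ is $1$-Lipschitz for $\mathcal D$.

Assumption 1 with $L=1/2$ implies Assumption 2, which in turn implies that all gaps are at most $1$. Under Assumption 1 with constant $L$, the bound of Cao and Krishnamurthy reads $\tilde O\big(2^{O(d)}\mathrm{poly}(H)\,K^{\frac{d+1}{d+2}}\big)$.

### 2.3 Related work

The zooming dimension comes from bandits (Kleinberg et al., 2019; Slivkins, 2014). For RL with Lipschitz $Q^\star$, covering-dimension bounds appear in Song and Sun (2019), Sinclair et al. (2019) and Touati et al. (2020). Zooming bounds appear in Cao and Krishnamurthy (2020) and Sinclair et al. (2023). The last paper also gives a lower bound, adapted from contextual bandits, that is linear in $H$.

Modeling only the gaps is the idea behind A-learning (Murphy, 2003; Robins, 2004). Shi et al. (2022) obtain faster offline rates when the contrast between actions is smoother than $Q^\star$, starting from an estimate of $Q^\star$. Our results describe what online learning can do with no control on the regularity of $Q^\star$.

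Exponential lower bounds are known for linear value functions, both misspecified (Du et al., 2020) and exact (Weisz et al., 2021, 2022; Wang et al., 2021). From the exact case we borrow the idea of letting a hidden value decay geometrically over rounds. Those bounds are at most singly exponential in the dimension of the features. Lemma 1 below is a quantitative relative of the theorem of Nacu and Peres (2005) that analytic functions of a coin's bias can be simulated with exponential tails. Its proof uses the Poisson estimator of an exponential (see Beskos et al., 2006). Our algorithm combines importance-weighted experts (Auer et al., 2002) with action elimination and multi-step returns, as in Xu et al. (2021).

## 3 Main results

Our main theorem is the following lower bound.

**Theorem 1.** *Let $1600\ln^3(4H)\le d\le H$ and $c=10^{-4}$. For every $K$ and every algorithm, there are an MDP satisfying Assumption 2 and a fixed sequence of initial states such that*
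$$\mathbb E\,\mathrm{Reg}(K)\ \ge\ \frac1{128}\min\Big\{K,\ e^{c\sqrt{H/d}}\,K^{\frac{d+1}{d+2}}\Big\}.$$

We complement it with an upper bound that holds for all $d$ and $H$.

**Theorem 2.** *Let $n\ge1$ and $m\in[H]$ be integers, and put $\iota:=(m-1)n^d+\ln(8n^dHK)$. Under Assumption 2, the algorithm of Section 4.2 has*
$$\mathbb E\,\mathrm{Reg}(K)\ \le\ 30H\,(33H^2)^{\lceil H/m\rceil}\Big(2^m\sqrt{\iota\, n^dK}+\frac Kn\Big).$$

Let $K^\star(d,H)$ be the least $K$ for which some algorithm guarantees $\mathbb E\,\mathrm{Reg}(K)\le K/200$ under Assumption 2. The two theorems nearly determine its logarithm.

**Corollary 1.** *If $1600\ln^3(4H)\le d\le H$, then*
$$c\sqrt{dH}\ \le\ \ln K^\star(d,H)\ \le\ O\big(\sqrt{dH\ln H}+d\ln H\big).$$

**Corollary 2.** *There is no polynomial $f\ge1$ such that expected regret $H^{f(d)}K^{1-1/f(d)}$ is attainable under Assumption 2 for all $d$, $K$ and $H\ge2$. Moreover, for every large $d$ there is a horizon with $K^\star(d,H)\ge\exp(\exp(\Omega(d^{1/3})))$.*

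**Corollary 3 (Fixed horizon).** *Under Assumption 2, expected regret $(2H)^{O(H)}K^{\frac{d+1}{d+2}}\sqrt{\ln 2K}$ is attainable.*

We make a few remarks.

- Under Assumption 1 with constant $L$, Q-learning on a fixed net (Song and Sun, 2019) reaches average regret $1/200$ within $H^{O(d)}$ episodes. For $d\asymp\ln^3H$, giving up the continuity of $V^\star$ raises this cost from quasi-polynomial in $H$ to $\exp(\tilde\Theta(\sqrt H))$.
- The hard instances satisfy Assumption 1 for some finite $L$. So Theorem 1 also says that the constant $L$ in the zooming analysis cannot be replaced by the Lipschitz constant of the gaps.
- The hard instances are otherwise simple. The return of an episode is $0$ or $1$. On the reachable states, the rewards are known, and so are the transitions at every stage but one.

## 4 Construction and algorithm

### 4.1 The hard instances

For $b\in\{\pm1\}^M$, let $p(b)$ be the fraction of entries equal to $+1$, and let $b_S$ be the restriction of $b$ to $S\subseteq[M]$. The construction rests on the following lemma.

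**Lemma 1 (Resampling).** *For every $M\ge1$ there are $\gamma\ge1/(1600\ln^2(4M))$, a distribution $\mu$ on subsets of $[M]$, and functions*
$$g_S:\{\pm1\}^S\to\big[0,\tfrac34e^{-\gamma|S|}\big]$$
*such that $q(b):=\mathbb E_{S\sim\mu}\,g_S(b_S)$ satisfies $\mathbb E(p(b)-q(b))^2\le3e^{-M/800}$ for uniformly random $b$.*

Set
$$\ell:=\lfloor d/3\rfloor,\qquad J:=\lfloor\sqrt{H/d}\rfloor,\qquad M:=J\ell,\qquad H_0:=J(M+\ell).$$
The hypothesis of Theorem 1 forces $d\ge10^6$. It follows that $\sqrt{dH}/8\le M\le H_0\le2H/3$.

The instance consists of $n^d$ copies of a game, for an integer $n$ chosen later. The initial state selects the copy. Each copy has a secret $\theta\in\{\pm1\}^{H_0}$, and action $a_h$ is *correct* if $a_h=\theta_h$. The game tracks a *stake*, initially $c_1:=1/(16n)$, and a *bank*, initially $0$. The learner observes neither. Round $j=1,\dots,J$ starts with stake $c_j$ and has three parts.

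1. **Quiz.** The learner takes $M$ actions. Let $b^j\in\{\pm1\}^M$ list the corresponding products $a_h\theta_h$.
2. **Resampling.** In the transition after the last quiz action, a set $S_j\sim\mu$ is drawn and revealed. The stake becomes $c_j':=c_j\,g_{S_j}(b^j_{S_j})$, and $c_j(p(b^j)-q(b^j))$ is added to the bank.
3. **Lock.** The learner takes $\ell$ actions. If all are correct then $c_{j+1}:=c_j'$, and otherwise $c_{j+1}:=0$.

After a complete play $\tau$, a coin is tossed. The learner receives reward $1$ with probability $\frac12+R_\theta(\tau)$, where
$$R_\theta(\tau):=\sum_{j=1}^Jc_j\big(p(b^j)-q(b^j)\big)+c_{J+1}.\tag{2}$$
There are no other rewards. Since $c_j\le(3/4)^{j-1}c_1$, we have $|R_\theta|\le4c_1\le1/4$.

A *history* consists of the copy, the actions taken and the sets revealed so far. Lemma 3 in the appendix places the histories in $[0,1]^d$, independently of the secrets, so that the game becomes an MDP satisfying Assumption 2.

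### 4.2 The algorithm

Partition $[0,1]^d$ into $N:=n^d$ cubes of side $1/n$. A *cell* is a cube together with a stage, and $B_h$ denotes the cell visited at stage $h$. Divide the stages into consecutive *blocks* of length $m$, the last possibly shorter. Let $e(h)$ be the final stage of the block containing $h$.

Each cell $B$ is *open* or *closed* and has a certificate $U(B)$. Initially all cells are open with $U(B)=1$. A closed cell stores an action and has $U(B)=0$. A *plan* $\sigma$ for a cell $B$ at stage $h$ assigns an action to $B$ and to every cell at stages $h+1,\dots,e(h)$. Each open cell keeps a distribution $P_B$ over its plans, of which there are at most $2^{1+(m-1)N}$.

**Acting.** An episode starts with no plan in force. At stage $h$:

1. Independently draw a mode: *reset* or *steer* with probability $\frac1{4H}$ each, and *continue* otherwise.
2. On reset or steer, discard the plan in force. On steer, if $B_h$ is open, draw a new plan from $P_{B_h}$.
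3. If $B_h$ is closed, play its stored action. If it is open and the plan in force assigns it an action, play that action. Otherwise play uniformly at random.

**Recording.** After the episode, for each $h$ with $B_h$ open, record
$$y:=\sum_{t\ge h}r_t,\qquad \phi:=\sum_{t>e(h)}U(B_t),$$
using the certificates that were in force during the episode. Let $E_h$ be the event that the mode was reset at stage $h$ and continue at all later stages. Its probability is $\nu_h=\frac1{4H}(1-\frac1{2H})^{H-h}\ge\frac1{8H}$. For each plan of $B_h$, define
$$W(\sigma):=\frac{\mathbf 1[E_h]}{\nu_h}\prod_{\substack{h\le t\le e(h)\\ B_t\text{ open}}}2\cdot\mathbf 1[a_t=\sigma(B_t)].$$
Both $W(\sigma)y$ and $W(\sigma)\phi$ lie in $[0,G]$, where $G:=8H^22^m$.

**Updating.** The visits to an open cell $B$ are grouped into batches of sizes $1,2,4,\dots$. Within a batch of size $s$, $P_B$ is given by a fresh run of exponential weights on the gains $W(\sigma)\phi$, tuned for $s$ rounds. When the batch is complete, let $\hat Y(\sigma)$ and $\hat\Phi(\sigma)$ be the batch averages of $W(\sigma)y$ and $W(\sigma)\phi$. With $\xi_s:=G\sqrt{\iota/s}$, compute
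$$\hat u:=\max_{\sigma(B)=+1}\hat Y(\sigma)-\max_{\sigma(B)=-1}\hat Y(\sigma),\qquad \Delta:=\max_\sigma\hat\Phi(\sigma)+3\xi_s+\frac{m+1}n.$$
If $|\hat u|>\Delta$, close $B$ with action $\mathrm{sign}(\hat u)$. Otherwise set $U(B):=\min\{1,2\Delta\}$.

## 5 Proof sketch

This section explains the main ideas. Complete proofs are in the appendix.

The lower bound needs gaps that fit in few dimensions and a final coin that reveals almost nothing. A quiz on its own has the first property, since each mistake costs $c_j/M$ whatever the other answers are. However, paying out the score $c_jp(b^j)$ would quickly reveal the secret. We therefore turn the score into the stake for the next round.

The simplest way to do this is to inspect one random answer and keep the stake if it is correct. This is unbiased, so nothing goes to the bank. But the stake need not shrink, while the number of states with distinct gaps grows by a factor $2M$ per round. Another option is to read every answer and cap the score at $3/4$. Now the stake shrinks and the cap is almost never reached, but the number of states grows by a factor $2^M$.

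Lemma 1 provides both benefits. The stake always shrinks by $3/4$, and it shrinks further whenever many answers are read. A state with stake at most $\rho$ needs a cube of side about $\rho$, so one round multiplies the required volume by at most
$$2^\ell\sum_{S\subseteq[M]}2^{|S|}\Big(\tfrac34e^{-\gamma|S|}\Big)^d=2^\ell\big(\tfrac34\big)^d\big(1+2e^{-\gamma d}\big)^M.\tag{3}$$
This is at most $1$ once $d\gtrsim\ln^3M$. For a learner that does not know the secret, the bank is of size $e^{-\Omega(M)}$ and the stake survives the locks with probability $2^{-J\ell}$. Balancing $M=J\ell$, with $\ell\asymp d$ and $JM\asymp H$, gives $M\asymp\sqrt{dH}$.

The upper bound has a parallel tradeoff. Within a block, importance sampling evaluates all plans at a cost of $2^{O(m)}$, and errors do not compound. Between blocks, certificates grow by a factor $\mathrm{poly}(H)$, and steering ensures that the later cells responsible for this growth are actually visited. The grid must therefore have $n=H^{O(H/m)}$, and the total cost is $2^{O(m)}H^{O(dH/m)}$.

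**Remarks on Assumption 1.** Two histories that differ only in their answers to the current quiz have the same gaps, so the embedding may put them arbitrarily close together. Their values can still differ by a constant fraction of the stake. Optimistic Q-learning shares value estimates between nearby states, and this is exactly the step that our instances invalidate.

## 6 Discussion

The zooming dimension is defined through the gaps, but a regret bound polynomial in the horizon cannot rest on the continuity of the gaps alone. Under that assumption the rate in $K$ survives for each fixed $H$, while the period of linear regret can last $\exp(\tilde\Theta(\sqrt{dH}))$ episodes.

Two questions remain open. Theorem 1 needs $d\gtrsim\ln^3H$, with large constants that we have not optimized, so it does not decide whether $K^\star(d,H)$ is polynomial in $H$ for each fixed $d$. Also, for very large $K$ we only locate the factor in front of $K^{\frac{d+1}{d+2}}$ between $e^{c\sqrt{H/d}}$ and $(2H)^{O(H)}\sqrt{\ln 2K}$.

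## A Appendix

### A.1 The lower bound

We begin with the resampling lemma.

**Proof of Lemma 1.** Put $\kappa:=1/(20\ln(4M))$ and $\gamma:=\frac12\ln(1+\kappa^2)\ge\kappa^2/4$. Write $\bar b:=\frac1M\sum_tb_t=2p(b)-1$.

*Step 1: a norm.* For $f:\{\pm1\}^M\to\mathbb C$, define
$$\|f\|:=\min\Big\{\sum_Se^{\gamma|S|}\max|f_S|\ :\ f(b)=\sum_{S\subseteq[M]}f_S(b_S)\Big\},$$
where the $f_S$ are complex-valued. This is a norm with $\|1\|=1$. It is submultiplicative because $|S\cup S'|\le|S|+|S'|$. In particular $\|e^f\|\le e^{\|f\|}$.

For real $\omega$, let $s:=|\omega|/\kappa$. The decomposition $s+i\omega\bar b=\frac1M\sum_t(s+i\omega b_t)$ gives
$$\|s+i\omega\bar b\|\le e^\gamma\sqrt{s^2+\omega^2}=s(1+\kappa^2).$$
Hence
$$\|e^{i\omega\bar b}\|=e^{-s}\|e^{s+i\omega\bar b}\|\le e^{s\kappa^2}=e^{\kappa|\omega|}.\tag{4}$$

*Step 2: a kernel.* For $\alpha>0$, let $I(\alpha):=\int_{\mathbb R}e^{-\alpha\cosh t}\,dt$. Substituting $v=\sqrt{2\alpha}\sinh(t/2)$ gives
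$$I(\alpha)=2e^{-\alpha}\int_{\mathbb R}e^{-v^2}(2\alpha+v^2)^{-1/2}\,dv,$$
so $I(1/2)/I(1)\le\sqrt{2e}<5/2$. Let $X$ have the symmetric density $e^{-\cosh t}/I(1)$.

For $|\beta|\le\pi/3$ we have $\mathrm{Re}\cosh(t+i\beta)\ge\frac12\cosh t$. We may therefore shift the integral defining $\mathbb Ee^{i\omega X}$ by $i\,\mathrm{sign}(\omega)\pi/3$, which gives the first bound below. The second is Markov's inequality for $e^{\cosh(X)/2}$, using $\cosh t\ge e^{|t|}/2$:
$$|\mathbb Ee^{i\omega X}|\le\tfrac52e^{-|\omega|},\qquad \Pr\big(|X|>\ln(4M)\big)\le\tfrac52e^{-M}.\tag{5}$$

*Step 3: the function $q$.* Let $\mathrm{tri}$ be the triangle wave of period $2/5$ and amplitude $1/10$, with $\mathrm{tri}(t)=t$ for $|t|\le1/10$. Its Fourier series is
$$\mathrm{tri}(t)=\frac4{5\pi^2}\sum_{k\ge1\text{ odd}}\frac{(-1)^{(k-1)/2}}{k^2}\sin(5\pi kt),$$
and the absolute values of the coefficients sum to $1/10$. Define
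$$\psi(t):=\mathbb E\,\mathrm{tri}(t+\kappa X),\qquad q(b):=\tfrac12\big(1+\psi(\bar b)\big).$$
Smoothing multiplies the coefficient of $e^{i\omega t}$ by $\mathbb Ee^{i\kappa\omega X}$. By (4) and (5),
$$\|\psi(\bar b)\|\le\tfrac1{10}\cdot\tfrac52=\tfrac14.$$

*Step 4: accuracy.* Suppose $|\bar b|\le1/20$. On the symmetric event $|\kappa X|\le1/20$, we have $\mathrm{tri}(\bar b+\kappa X)-\bar b=\kappa X$, which integrates to zero. Off this event the difference is at most $3/20$ in absolute value. By (5), $|\psi(\bar b)-\bar b|\le e^{-M}$, and hence $|p-q|\le e^{-M}$.

For uniform $b$, Hoeffding's inequality gives $\Pr(|\bar b|>1/20)\le2e^{-M/800}$. Since $|p-q|\le1$ always, we obtain $\mathbb E(p-q)^2\le3e^{-M/800}$.

*Step 5: nonnegativity.* Take real parts in an optimal decomposition $\psi(\bar b)=\sum_Sf_S(b_S)$, and let $m_S:=\max|f_S|$. Then $\sum_Se^{\gamma|S|}m_S\le1/4$. The functions
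$$\tilde f_S:=\tfrac12(f_S+m_S)+\tfrac12\mathbf 1[S=\emptyset]\Big(1-\sum_{S'}m_{S'}\Big)$$
are nonnegative, sum to $q$, and satisfy $\sum_Se^{\gamma|S|}\max\tilde f_S\le3/4$. Let $\mu(S)$ be proportional to $e^{\gamma|S|}\max\tilde f_S$. Set $g_S:=\tilde f_S/\mu(S)$, with $g_S:=0$ when $\mu(S)=0$. Then $0\le g_S\le\frac34e^{-\gamma|S|}$ and $\mathbb E_{S\sim\mu}g_S(b_S)=q(b)$. ∎

Next we compute the values of the game. Define the *holding* and the *penalty* $\delta(\tau)$ of a history $\tau$ as follows.

- In quiz $j$, after $k$ mistakes in that quiz, the holding is $c_j(1-k/M)$ and $\delta(\tau):=c_j/M$.
- In lock $j$, the holding is $c_j'$ if that lock has had no mistake so far, and $0$ otherwise. Here $\delta(\tau)$ equals the holding.
- After a complete play, the holding is $c_{J+1}$.

Let $v(\tau):=\frac12+\text{bank}+\text{holding}$.

**Lemma 2.** *We have $v\in[1/4,3/4]$, and $v=\frac12+R_\theta$ on complete plays. If action $a$ is taken at a stage-$h$ history $\tau$ and leads to $\tau'$, then*
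$$\mathbb E\,v(\tau')=v(\tau)-\delta(\tau)\,\mathbf 1[a\ne\theta_h].$$

*Proof.* The range follows from $\sum_{j\ge1}(3/4)^{j-1}c_1\le1/4$, and the terminal identity is (2). In both the quiz and the lock, a correct action leaves the holding unchanged and a mistake lowers it by $\delta(\tau)$. The only other change is resampling. It replaces the holding $c_jp(b^j)$ by one with mean $c_jq(b^j)$ and adds the difference to the bank, so it preserves the mean of $v$. ∎

We can now fit the game into the cube.

**Lemma 3 (Embedding).** *For each $h\le H_0$ there is an injection $\tau\mapsto x(\tau)$ from stage-$h$ histories to $[0,1]^d$, independent of the secrets, with the following property. For every choice of secrets, the game played on these points extends to an MDP that satisfies Assumption 2, satisfies Assumption 1 for some finite $L$, and has $\mathrm{gap}_h(x(\tau),a)=\delta(\tau)\mathbf 1[a\ne\theta_h]$.*

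*Proof.* Fix $h$, and let $j$ be the number of sets revealed before stage $h$. The *label* of a history consists of its copy, the sets $S_1,\dots,S_j$, the quiz actions at the positions in these sets, and all lock actions so far. There are at most $j\ell$ such lock actions. Given the secrets, $\delta(\tau)$ depends only on the label, and
$$0\le\delta(\tau)\le\rho:=c_1\prod_{i\le j}\tfrac34e^{-\gamma|S_i|}.$$
The bound $\rho$ depends on the label but not on the secrets.

Since $M\le H$, we have $\gamma d\ge\ln(4M)$. Also $2^{1/3}\cdot\frac34<0.95$. So the quantity in (3) is at most $0.95^d\sqrt e\le1$, and therefore
$$\sum_{\text{labels}}\rho^d\le n^dc_1^d=16^{-d}.$$

Give each label a cube whose side is the power of two in $[4\rho,8\rho)$. The total volume is less than $1$. Place these cubes as dyadic subcubes of $[0,1]^d$ with disjoint interiors, in decreasing order of size. This is possible because, at each step, the occupied region has volume less than $1$ and is a union of dyadic cubes of the current size.

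Put the histories with a given label at distinct points of the concentric cube with half the side. Each such point is at distance at least $\rho$ from the boundary of its cube. Hence it is at distance at least $\rho$ from the origin, and at least $\rho+\rho'$ from any point that has a different label with bound $\rho'$.

Writing $\theta$ for the secret of the copy containing $\tau$, define
$$u_h(x(\tau)):=\theta_h\delta(\tau),\qquad w_h(x(\tau)):=v(\tau)-\delta(\tau),\qquad u_h(0):=w_h(0):=0.$$
The separation above shows that $u_h$ is $1$-Lipschitz on this finite set. By McShane's extension theorem and truncation, it extends to a $1$-Lipschitz function $[0,1]^d\to[-\frac1{16},\frac1{16}]$. Similarly $w_h$ extends to a function into $[0,\frac34]$ with some finite Lipschitz constant. Put
$$Q_h(x,a):=w_h(x)+\max\{a\,u_h(x),0\}\in[0,1].$$

The MDP is defined as follows.

- At a stage $h\le H_0$, a point $x(\tau)$ gives reward $0$ and moves to the point of the next history. At stage $H_0$ it moves instead to $(1,\dots,1)$ with probability $\frac12+R_\theta$, and to the origin otherwise.
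- At a stage $h\le H_0$, every other point gives reward $Q_h(x,a)$ and moves to the origin.
- At a stage $h>H_0$, every point gives its first coordinate as the reward and moves to the origin.

The origin has value $0$ at every stage. After stage $H_0$, $Q_h^\star(x,a)$ is the first coordinate of $x$ and all gaps vanish. For $h\le H_0$, Lemma 2 and backward induction give $Q_h^\star=Q_h$. Thus $\mathrm{gap}_h(x,a)=\max\{-a\,u_h(x),0\}$. This function is $1$-Lipschitz in $x$ and bounded by $1/16$, so it is $1$-Lipschitz for $\mathcal D$. The other claims follow from the formula for $Q_h$. ∎

The next lemma says that the final coin carries little information. Let $\Gamma:=e^{M/800}$, and note that $\Gamma\ge12$.

**Lemma 4.** *For every fixed complete play $\tau$ and uniform $\theta$, $\ \mathbb E_\theta R_\theta(\tau)^2\le3/(16n^2\Gamma)$.*

*Proof.* Each $b^j$ is uniform, so $p(b^j)-q(b^j)$ has $L^2$ norm at most $\sqrt{3/\Gamma}$. The final stake vanishes unless all $J\ell=M$ lock actions are correct, which has probability $2^{-M}\le3/\Gamma$. Apply Minkowski's inequality to (2), with the pointwise bound $c_j\le(3/4)^{j-1}c_1$. The $L^2$ norm of $R_\theta(\tau)$ is then at most $4c_1\sqrt{3/\Gamma}$. ∎

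**Proof of Theorem 1.** Take $n:=\lceil(12K/\Gamma)^{1/(d+2)}\rceil$, and draw the secrets independently and uniformly. Let the initial states cycle through the copies. Copy $i$ is played $K_i\le Kn^{-d}+1$ times, so
$$K_i/n^2\le\Gamma/12+1\le\Gamma/6.$$

Fix a copy $i$ with $K_i\ge1$, and condition on the other secrets. Let $P_\theta$ be the law of the whole interaction when copy $i$ has secret $\theta$. Let $P_0$ be the law when its final coin is replaced by a fair one. The secret affects the observations only through that coin, so $P_0$ does not depend on $\theta$.

For $|R|\le1/4$, the divergence $\mathrm{KL}\big(\mathrm{Ber}(\frac12)\,\|\,\mathrm{Ber}(\frac12+R)\big)$ equals $-\frac12\ln(1-4R^2)$, which is at most $4R^2$. By the chain rule and Lemma 4,
$$\mathbb E_\theta\,\mathrm{KL}(P_0\|P_\theta)\le4K_i\cdot\frac3{16n^2\Gamma}\le\frac18.$$
Pinsker's and Jensen's inequalities give $\mathbb E_\theta\,\mathrm{TV}(P_0,P_\theta)\le1/4$.

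Let $F_\theta\in[0,1]$ be the fraction of incorrect actions in the first quiz, over all episodes in copy $i$. Averaged over $\theta$, its mean under $P_0$ is $1/2$. Hence its averaged mean under $P_\theta$ is at least $1/4$. Each such mistake has gap $c_1/M$, so by (1) copy $i$ contributes at least $c_1K_i/4$ to the expected regret.

Summing over copies, some choice of secrets has $\mathbb E\,\mathrm{Reg}(K)\ge K/(64n)$. Since $n\le\max\{1,2(12K/\Gamma)^{1/(d+2)}\}$,
$$\mathbb E\,\mathrm{Reg}(K)\ge\frac1{128}\min\Big\{K,\ (\Gamma/12)^{\frac1{d+2}}K^{\frac{d+1}{d+2}}\Big\}.$$
Finally, $M\ge\sqrt{dH}/8$ and $H\ge d\ge10^6$ give
$$\frac{\ln(\Gamma/12)}{d+2}\ge\frac{\sqrt{dH}/6400-\ln12}{d+2}\ge10^{-4}\sqrt{H/d}.\qquad∎$$

### A.2 The upper bound

Consider a visit to an open cell at stage $h$. Condition on everything up to the arrival at $x_h$, before the mode is drawn. For a plan $\sigma$, consider the continuation that plays the stored action in closed cells, follows $\sigma$ in open cells through stage $e(h)$, and plays uniformly in later open cells. Let $Y(\sigma)$ and $\Phi(\sigma)$ be the means of $y$ and $\phi$ under this continuation. On $E_h$ the algorithm plays uniformly in all open cells from stage $h$ on, so
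$$\mathbb E[W(\sigma)y]=Y(\sigma),\qquad\mathbb E[W(\sigma)\phi]=\Phi(\sigma).\tag{6}$$

**Lemma 5 (Certificates).** *With probability at least $1-1/(HK)$, the following holds throughout the run. Every action that the algorithm can play in a cell $B$ has gap at most $U(B)$ at every state of $B$.*

*Proof.* Write $\bar Y$ and $\bar\Phi$ for the batch averages of $Y$ and $\Phi$. Successive visits to a cell occur in different episodes, so (6) and the Azuma–Hoeffding inequality apply. For a given cell, batch and plan, the probability that the batch is completed with $|\hat Y-\bar Y|>\xi_s$ is at most $2e^{-2\iota}$. The same holds for $|\hat\Phi-\bar\Phi|$. The total failure probability is at most
$$8NHK\,2^{(m-1)N}e^{-2\iota}\le e^{-\iota}\le1/(HK).$$

Assume that none of these events occurs, and argue by induction over episodes. The claim holds initially because gaps are at most $1$. Consider a completed batch in a cell $B$ at stage $h$, and let $\bar Q(a)$ be the batch average of $Q_h^\star(x_h,a)$. Every plan with $\sigma(B)=a$ has $\bar Y(\sigma)\le\bar Q(a)$.

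Let $\sigma_a$ assign $a$ to $B$, and assign to every other cell an action that is optimal at its center. Such an action has gap at most $1/n$ throughout its cell. By the induction hypothesis, stored actions have zero gap, and the gaps after stage $e(h)$ sum to at most $\phi$. So (1) gives
$$\bar Q(a)\le\bar Y(\sigma_a)+\frac{m-1}n+\bar\Phi(\sigma_a).$$
Consequently, for both actions $a$,
$$-\frac{m-1}n-\max_\sigma\hat\Phi(\sigma)-2\xi_s\ \le\ \max_{\sigma(B)=a}\hat Y(\sigma)-\bar Q(a)\ \le\ \xi_s.$$

The function $u(x):=Q_h^\star(x,+1)-Q_h^\star(x,-1)$ is a difference of two gaps, so it varies by at most $2/n$ on $B$. Hence $|\hat u-u(x)|\le\Delta$ for all $x\in B$. If $|\hat u|>\Delta$, then $\mathrm{sign}(\hat u)$ is optimal throughout $B$. Otherwise both gaps are at most $|u(x)|\le2\Delta$. ∎

Let $T_h$ be the expected sum, over all episodes, of the certificate $U(B_h)$ in force at stage $h$.

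**Lemma 6 (Recursion).** *With $A:=56G\sqrt{\iota NK}+8mK/n$,*
$$T_h\le A+32H\sum_{t>e(h)}T_t.$$

*Proof.* On any sequence of $s$ gain vectors in $[0,G]^\Sigma$, tuned exponential weights has regret at most $G\sqrt{(s/2)\ln|\Sigma|}$ (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). For our sets of plans this is at most $s\xi_s$.

A completed batch of size $s$ determines a nonzero certificate for at most $2s$ later visits. These visits contribute at most
$$4s\Delta\ \le\ 4\sum_{\text{visits in the batch}}\ \sum_\sigma P_B(\sigma)W(\sigma)\phi\ +\ 16G\sqrt{\iota s}\ +\ \frac{8ms}n.$$
The first visit to a cell contributes $1$. If a cell is visited $k_B$ times, the sum of $\sqrt s$ over its completed batches is at most $3.42\sqrt{k_B}$. Over the cells of one stage, $\sum_B\sqrt{k_B}\le\sqrt{NK}$. So the first visits and the last two terms above contribute at most $A$ in total.

It remains to bound the first term. By (6), at each visit to an open cell the conditional mean of $\sum_\sigma P_B(\sigma)W(\sigma)\phi$ is $\sum_\sigma P_B(\sigma)\Phi(\sigma)$. This equals the conditional mean of $\phi$ given that the mode is steer at stage $h$ and continue afterwards. That event has probability $\nu_h\ge1/(8H)$, and $\phi\ge0$. The quantity is therefore at most $8H$ times the conditional mean of $\phi$. Summing over episodes bounds the first term, in expectation, by $32H\sum_{t>e(h)}T_t$. ∎

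**Proof of Theorem 2.** By (1) and Lemma 5, $\mathbb E\,\mathrm{Reg}(K)\le1+\sum_hT_h$. Let $\Theta_j$ be the sum of $T_h$ over block $j$ and all later blocks. Lemma 6 gives $\Theta_j\le HA+33H^2\Theta_{j+1}$, so
$$\Theta_1\le2HA\,(33H^2)^{\lceil H/m\rceil-1}.$$
Substituting $A\le448H^2\big(2^m\sqrt{\iota NK}+K/n\big)$ proves the theorem. ∎

### A.3 The corollaries

**Proof of Corollary 1.** If $K\le e^{c\sqrt{dH}}$, the minimum in Theorem 1 equals $K$, so the regret exceeds $K/200$. This gives the lower bound.

For the upper bound, take
$$n:=12000H(33H^2)^{\lceil H/m\rceil},\qquad K:=(2^mn^d)^5.$$
Then $\iota\le9\cdot2^mn^d$, so $K\ge4^m\iota\,n^{d+2}$, and Theorem 2 gives regret at most $K/200$. We have $\ln K=O\big(m+(dH/m)\ln H\big)$. Choose $m:=\min\{H,\lceil\sqrt{dH\ln H}\rceil\}$. ∎

**Proof of Corollary 2.** Such a regret bound would give $\ln K^\star(d,H)=O(f(d)^2\ln H)$. For $d=\lceil1600\ln^3(4H)\rceil$ and large $H$, this contradicts Corollary 1. For the second claim, apply Corollary 1 with $H:=\lfloor\frac14\exp((d/1600)^{1/3})\rfloor$, which exceeds $d$ when $d$ is large. ∎

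**Proof of Corollary 3.** Apply Theorem 2 with $m=1$ and $n=\lfloor K^{1/(d+2)}\rfloor$, for which $\iota\le\ln(8HK^2)$. ∎
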